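# Sharp last-iterate exponents for randomized coordinate Krasnosel'skii–Mann iterations with affine operators or large relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomized coordinate Krasnosel'skii–Mann iteration, which underlies stochastic minibatch and asynchronous primal-dual algorithms. We ask how fast the mean-square fixed point residual of its $K$-th iterate decreases, in the worst case over Euclidean spaces of all dimensions. For every constant relaxation $\beta\in(0,1)$ and every i.i.d. sampling that reaches all blocks, the residual is $O(K^{-1/2})$. No larger exponent is valid for all $\beta$.

When all blocks are active with the same rational probability $p<1$, a scalar equation in $\kappa=\beta(1-p)/(1-p\beta)$ defines a number $\theta\in(0,1)$ with two properties. (1) For affine nonexpansive operators, the worst case is $K^{-1+\theta/2+o(1)}$. (2) For general nonexpansive operators and an unrestricted number of blocks, it is at least $K^{-1/(1+\theta)-o(1)}$. This exponent is exact when $\kappa\ge\kappa_0\approx0.7784$; for smaller $\kappa$ a gap remains. Finally, for equal activation probabilities, a relaxation that decreases linearly over a known horizon restores the rate $O(1/(pK))$.

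**MR(2020) Subject Classification** 47H09, 47J26, 90C25

## 1. Introduction

This paper is concerned with the speed of the iteration
$$x^{k+1}=x^k+\beta_k\,U_{k+1}(Tx^k-x^k),\qquad 0<\beta_k<1. \tag{1.1}$$
Here $T$ is a nonexpansive operator on a product $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_J$ of Euclidean spaces, and $U_k$ is the projection onto a random set $\zeta^k$ of blocks.

Almost sure convergence of (1.1) is proved in [2–4]. Wen, Yue, Tang and Peng [1] consider a version with dynamic parameters and derive minibatch and distributed primal-dual algorithms from it. They give no rate, and their experiments stop on the size of the last step. The quantity behind such a test is
$$r_K=\mathbb E\|x^K-Tx^K\|^2 .$$

Take a constant relaxation $\beta$. The convergence proofs show that $\sum_k r_k<\infty$. Without sampling the residual is monotone, so $r_K=O(1/K)$; see [5, 6]. For $\beta=1/2$, a plane rotation is then the worst case [6]. With sampling, monotonicity is lost, and summability gives no rate at a prescribed iteration.

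Last-iterate bounds for stochastic Krasnosel'skii–Mann iterations appear in [7, 8]. The closest is that of Tamizholi, Chandak and Singh [8]. They obtain $O(K^{-1+\varepsilon})$ with polynomially decaying stepsizes when the noise variance is proportional to the squared residual. For stochastic gradient descent under interpolation, Attia et al. [9] give upper bounds whose exponent depends on the stepsize. Dereziński and Dong [10] obtain $O(K^{-3/4})$ for quadratics with the greedy stepsize. Our aim is to find the true exponent for (1.1). The contributions are as follows.

(I) For every constant relaxation we prove $r_K=O(K^{-1/2})$, assuming only what the convergence theorem of [2] assumes. The exponent $1/2$ is the best one valid for all relaxations, already for two blocks and linear isometries.

(II) Suppose that each block is active with the same rational probability $p<1$. For affine operators we determine the worst-case exponent for every $\beta$. It equals $1-\theta/2$, where $\theta$ solves
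$$\frac{\beta(1-p)}{1-p\beta}\ \max_{b>0}\int_0^1 b\,e^{-b(1-v)}v^{\theta-1}\,dv=1. \tag{1.2}$$

(III) For general nonexpansive operators and arbitrarily many blocks, the exponent is at most $1/(1+\theta)$. Nonlinear operators are therefore polynomially worse than affine ones. We prove that $1/(1+\theta)$ is the exact exponent whenever $\theta\ge1/2$.

(IV) We show that a dynamic relaxation, chosen for a known horizon, removes the loss when the activation probabilities are equal.

The mechanism is as follows. Sampling puts back a fixed fraction of the squared distance that the mean step removes. A rotation releases squared distance at an exponential rate that we may choose. An operator that can tell the time can therefore arrange for successive releases to accumulate near iteration $K$. A linear operator tells the time only to within about $\sqrt K$ steps, whereas a nonlinear one can do better.

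Several ideas are borrowed. The auxiliary sequence in Lemma 3.1 follows a device of Zamani and Glineur [11], and comparison with a deterministic orbit is used in [7]. Proposition 4.1 is in the spirit of the scalar reduction in [10]. Differences of binomial variables govern the deterministic analysis in [5]. The clock register of Section 5 adapts an idea of Feynman [12].

Section 2 fixes notation. Section 3 states the results and reduces the upper bounds to estimates over time windows. Section 4 proves the sharp window estimates, and Section 5 constructs the slow operators. Section 6 returns to splitting algorithms.

## 2. Preliminaries

**Assumption 2.1.** The operator $T$ is nonexpansive and has a fixed point $x^*$. The sets $\zeta^1,\zeta^2,\dots\subset\{1,\dots,J\}$ are i.i.d., and $p_j=\mathbb P(j\in\zeta^1)>0$ for all $j$.

The point $x^0$ is deterministic. We write $R=I-T$ and $\mathcal F_k=\sigma(\zeta^1,\dots,\zeta^k)$, and $\phi$ is the standard normal density. Unless stated otherwise, $\beta_k\equiv\beta$.

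**Definition 2.1.** The sampling is *uniform* if all $p_j$ equal some $p$. It has *fixed size* if, in addition, $|\zeta^1|=pJ$ almost surely.

For $p,\beta\in(0,1)$, let $\mathcal R_K$ be the supremum of $r_K$ over all $J$, all Euclidean blocks, all uniform samplings with probability $p$, and all $T,x^0$ satisfying Assumption 2.1 and $\|x^0-x^*\|\le1$. Let $\mathcal R_K^{\rm aff}$ be the same supremum over affine $T$.

For example, drawing one block uniformly is a sampling of fixed size with $p=1/J$.

**Lemma 2.1** (classical results).

(a) [13] A nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.

(b) [14] For a linear contraction $T$ there is a unitary $\tilde T$ on a larger complex Hilbert space such that $\|q(T)v\|\le\|q(\tilde T)v\|$ for all polynomials $q$ and all $v$.

(c) [15, 16] Let $X$ be an integer translate of a sum of $n$ independent Bernoulli variables, with variance $\sigma^2$. Its law is unimodal, and $\mathbb P(|X-\mathbb EX|\ge t)\le2e^{-2t^2/n}$. If the Bernoulli parameters stay in a compact subset of $(0,1)$, then uniformly as $n\to\infty$,
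$$\sup_{v\in\mathbb Z}\big|\sigma\,\mathbb P(X=v)-\phi((v-\mathbb EX)/\sigma)\big|\to0 .$$

The next inequality is the basis of the convergence proofs in [1–4].

**Lemma 2.2.** Put $\|x\|_*^2=\sum_j\|x_j\|^2/p_j$. If $x^+,y^+$ result from $x,y$ by one step of (1.1) with the same sample, then
$$\mathbb E\|x^+-y^+\|_*^2\le\|x-y\|_*^2-\beta(1-\beta)\|Rx-Ry\|^2 .$$

*Proof.* The left side equals $\|x-y\|_*^2-2\beta\langle x-y,Rx-Ry\rangle+\beta^2\|Rx-Ry\|^2$. Nonexpansiveness of $T$ means that $2\langle x-y,Rx-Ry\rangle\ge\|Rx-Ry\|^2$. ∎

For uniform sampling we normalize $x^*=0$ and $\|x^0\|\le1$, and we put
$$\eta=p\beta,\qquad c=\frac{1-\eta}{\eta},\qquad \kappa=\frac{\beta(1-p)}{1-p\beta},$$
$$S=I-\eta R,\qquad G=S-I,\qquad N_k=U_k/p-I,\qquad \rho_k=c\,\mathbb E\|Gx^k\|^2=\eta(1-\eta)r_k .$$
Then $\mathbb EN_k=0$ and $\mathbb EN_k^2=\kappa cI$, so
$$x^{k+1}=Sx^k+\xi^{k+1},\qquad \xi^{k+1}=N_{k+1}Gx^k,\qquad \mathbb E\|\xi^{k+1}\|^2=\kappa\rho_k. \tag{2.1}$$
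Expanding squares gives
$$\|x-y\|^2-\|Sx-Sy\|^2-c\|Gx-Gy\|^2=\eta\big(\|x-y\|^2-\|Tx-Ty\|^2\big). \tag{2.2}$$
By Lemma 2.2, $\mathbb E\|x^k\|^2\le1$ and $\sum_k\rho_k\le1/(1-\kappa)$. The letter $C$ denotes positive constants that depend only on $p$, $\beta$ and parameters fixed before $K$.

**Lemma 2.3.** For $0<\vartheta<1$ let
$$\Phi_\vartheta(b)=\int_0^1be^{-b(1-v)}v^{\vartheta-1}dv,\qquad \Lambda(\vartheta)=\sup_{b>0}\Phi_\vartheta(b).$$
Then $\Lambda$ is a decreasing bijection from $(0,1)$ onto $(1,\infty)$. Hence (1.2), which reads $\kappa\Lambda(\theta)=1$, has a unique solution $\theta\in(0,1)$. It satisfies $\kappa/e\le\theta\le\kappa$, and $\theta\to1$ as $\beta\to1$.

*Proof.* The choice $b=1$ and Chebyshev's integral inequality give $1/(e\vartheta)\le\Lambda(\vartheta)\le1/\vartheta$. The function $\Phi_\vartheta$ tends to $0$ at $0$ and to $1$ at infinity. It exceeds $1$ for large $b$, because $v^{\vartheta-1}\ge1+(1-\vartheta)(1-v)$. So the supremum exceeds $1$ and is attained, which makes $\Lambda$ strictly decreasing. It is convex, hence continuous. ∎

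Numerically, $\kappa_0:=1/\Lambda(1/2)\approx0.7784$. The condition $\theta\ge1/2$ is equivalent to $\kappa\ge\kappa_0$. It holds, for instance, if $p\le1/2$ and $\beta\ge0.88$.

## 3. Randomized Krasnosel'skii–Mann iterations

### 3.1 Statement of the results

**Theorem 3.1.** Under Assumption 2.1, for every constant $\beta\in(0,1)$ and every $K\ge0$,
$$r_K\le\frac{2\|x^0-x^*\|_*^2}{\sqrt{\beta(1-\beta)^3(K+1)}} .$$

**Theorem 3.2.** Let $p\in(0,1)$ be rational and let $\beta\in(0,1)$. Then
$$\mathcal R^{\rm aff}_K=K^{-1+\theta/2+o(1)} .$$
The lower bound holds for every given sampling of fixed size, with $T$ a linear isometry that depends on $K$.

Letting $\beta\to1$ shows that the exponent in Theorem 3.1 cannot be replaced by a larger one independent of $\beta$.

**Theorem 3.3.** Let $p\in(0,1)$ be rational, let $\beta\in(0,1)$, and put $\bar\theta=\min\{\kappa,\max\{\theta,1/2\}\}$. Then
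$$K^{-1/(1+\theta)-o(1)}\le\mathcal R_K\le K^{-1/(1+\bar\theta)+o(1)} .$$
In particular, $\mathcal R_K=K^{-1/(1+\theta)+o(1)}$ if $\kappa\ge\kappa_0$.

Note that $1/(1+\theta)<1-\theta/2$ for all $\theta\in(0,1)$. The upper bounds in Theorems 3.2 and 3.3 do not require $p$ to be rational. In both lower bounds the dimension grows with $K$, and in Theorem 3.3 so does the number of blocks. We do not determine the nonlinear exponent for $\kappa<\kappa_0$, or for a fixed number of blocks.

**Theorem 3.4.** Under Assumption 2.1, let the sampling be uniform and let $\beta_k=(K-k)/(2K)$ for $0\le k<K$. Then
$$r_K\le \frac{8e^4\|x^0-x^*\|^2}{pK}.$$

### 3.2 Proofs of convergence rates

*Proof of Theorem 3.1.* Lemma 2.2 with $y=x^*$ gives
$$\sum_kr_k\le B:=\frac{\|x^0-x^*\|_*^2}{\beta(1-\beta)}.$$
Fix $j$, and run (1.1) from $x^j$ and from $x^{j+1}$ with one common, fresh sequence of samples. After $n$ steps the two points have the laws of $x^{j+n}$ and $x^{j+n+1}$. Since $\mathbb E\|x^{j+1}-x^j\|_*^2=\beta^2r_j$, Lemma 2.2 and the triangle inequality in $L^2$ give
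$$\sum_{k\ge j}\big(\sqrt{r_{k+1}}-\sqrt{r_k}\big)^2\le\frac{\beta}{1-\beta}\,r_j. \tag{3.1}$$
Choose $j\le K$ with $r_j\le B/(K+1)$. As $r_k\to0$, the Cauchy–Schwarz inequality yields
$$r_K\le\sum_{k\ge K}|r_{k+1}-r_k|\le2\sqrt B\,\Big(\frac{\beta B}{(1-\beta)(K+1)}\Big)^{1/2}.\qquad∎$$

In the next lemma the sampling is uniform and $\beta_k$ may vary. We write $\eta_k,\kappa_k,S_k$ for the corresponding quantities and put $a_k=\eta_k(1-\eta_k)$.

**Lemma 3.1.** Let $\mu_K=0$, $\mu_k=\mu_{k+1}+a_k/(1-\kappa_k)$ and $t_k=a_k/(a_k+\mu_{k+1})$. Define $u^0=x^*$ and
$$u^{k+1}=(1-t_k)S_ku^k+t_kx^{k+1},\qquad V_k=\mathbb E\|x^k-u^k\|^2+\mu_k\mathbb E\|Ru^k\|^2 .$$
Then $V_{k+1}\le(1-t_k)V_k$ for $k<K$, and $a_{K-1}r_K\le V_{K-1}$.

*Proof.* If $u'=S_ku+e$, then
$$\|Ru'\|\le\|u'-Tu\|+\|u-u'\|=\|(1-\eta_k)Ru+e\|+\|\eta_kRu-e\| .$$
The Cauchy–Schwarz inequality with weights $1-\eta_k$ and $\eta_k$ gives
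$$\|Ru'\|^2\le\|Ru\|^2+\|e\|^2/a_k. \tag{3.2}$$
For $\mathcal F_k$-measurable $u$, (2.1) and (2.2) give
$$\mathbb E\big[\|x^{k+1}-S_ku\|^2\mid\mathcal F_k\big]\le\|x^k-u\|^2-a_k\|Rx^k-Ru\|^2+\kappa_ka_k\|Rx^k\|^2. \tag{3.3}$$
The last two terms add up to at most $\frac{\kappa_ka_k}{1-\kappa_k}\|Ru\|^2$. Hence
$$Z_k:=\mathbb E\|x^{k+1}-S_ku^k\|^2+(a_k+\mu_{k+1})\mathbb E\|Ru^k\|^2\le V_k .$$
Since $(1-t_k)^2+\mu_{k+1}t_k^2/a_k=1-t_k$, inequality (3.2) gives $V_{k+1}\le(1-t_k)Z_k$. Finally $u^K=x^K$, so (3.2) also gives $a_{K-1}r_K\le Z_{K-1}$. ∎

*Proof of Theorem 3.4.* By Lemma 3.1,
$$r_K\le\frac{\|x^0-x^*\|^2}{\mu_0}\prod_{k<K}\Big(1+\frac{\kappa_ka_k}{(1-\kappa_k)(a_k+\mu_{k+1})}\Big).$$
Here $\kappa_k\le\beta_k\le1/2$ and $p\beta_k/2\le a_k\le p\beta_k$. Thus $a_k+\mu_{k+1}\ge\sum_{l\ge k}a_l\ge pK\beta_k^2/2$. Each factor is therefore at most $1+4/K$, and $\mu_0\ge pK/8$. ∎

### 3.3 Reduction to time windows

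From now on the sampling is uniform, $p<1$, and $\beta$ is constant. We consider the estimate
$$\sum_{K-H<k\le K}\rho_k\le C\,(H/K)^{1-\vartheta}\qquad(1\le H\le K). \tag{W$_\vartheta$}$$

**Lemma 3.2.**

(a) Estimate (W$_\kappa$) holds for all nonexpansive $T$.

(b) If (W$_\vartheta$) holds, then $r_K\le CK^{-1/(1+\vartheta)}$.

(c) If (W$_\vartheta$) holds and $T$ is affine, then $r_K\le CK^{-1+\vartheta/2+\varepsilon}$ for every fixed $\varepsilon>0$.

*Proof.* (a) Put $k_0=K-H$. Lemma 3.1 gives
$$V_{k_0}\le\prod_{m=H}^{K-1}\frac m{m+1-\kappa}\le C(H/K)^{1-\kappa}.$$
For $k_0\le k\le K$ apply (3.3) with $u=S^{k-k_0}u^{k_0}$. Its last two terms are at most $-C^{-1}\|Rx^k\|^2+C\|Ru\|^2$, and $\|Ru\|\le\|Ru^{k_0}\|$ by (3.2). Summing gives $\sum_{k=k_0}^K\rho_k\le CV_{k_0}$.

(b) Use (3.1) with some $j\le K/2$ for which $r_j\le C/K$. It gives $r_K\le2r_k+C(K-k)/K$ for $K/2\le k\le K$. Averaging over a window of length $H\le K/2$, we get
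$$r_K\le CH^{-\vartheta}K^{\vartheta-1}+CH/K.$$
Take $H\asymp K^{\vartheta/(1+\vartheta)}$.

(c) Now $R$ is linear. The matrices $\Sigma_k=\mathbb E\,x^k(x^k)^\top$ satisfy $\Sigma_{k+1}=\mathcal L\Sigma_k$, where $\mathcal L\Sigma=\mathbb E(I-\beta UR)\Sigma(I-\beta UR)^\top$.

Let $q=2\beta/(1+\beta)$, let $s$ be an independent fair sign, and put $a_\pm=(\beta/q)(1\pm s\sqrt{1-q})$. Then
$$\mathbb Ea_\pm=\mathbb Ea_\pm^2=\beta/q,\qquad \mathbb Ea_+a_-=\beta^2/q .$$
Consequently $\mathcal L=(1-q)I+q\mathcal L'$, where $\mathcal L'\Sigma=\mathbb E(I-a_+UR)\Sigma(I-a_-UR)^\top$. Also $\mathbb E\|(I-a_\pm UR)x\|^2\le\|x\|^2$. By Cauchy–Schwarz, the numbers $e_n=\operatorname{tr}(R\,\mathcal L'^n\Sigma_0R^\top)$ satisfy $|e_n|\le4$. Moreover
$$r_k=\sum_n\nu^{*k}(n)\,e_n,$$
where $\nu$ is the Bernoulli law with parameter $q$.

Lemma 2.1(c) gives $\|(\nu-\delta_0)*\nu^{*k}\|_1\le Ck^{-1/2}$. Splitting $\nu^{*k}$ into $d$ factors shows that the $d$-th differences of $(r_k)$ are $O(k^{-d/2})$.

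We may assume $\varepsilon<1/2$. Take $d\ge1/\varepsilon$ and $H=\lfloor K^{1/2-\varepsilon}\rfloor$. For $1\le h\le H$, the $d$-th backward difference at $K$ with step $h$ is $O(h^dK^{-d/2})=O(1/K)$. Hence
$$r_K\le\sum_{i=1}^d\binom di r_{K-ih}+C/K .$$
Average over $h$ and apply (W$_\vartheta$). ∎

The upper bounds of Theorems 3.2 and 3.3 follow from Lemma 3.2 and Propositions 4.1 and 4.2. The lower bounds are Propositions 5.1 and 5.2.

## 4. Sharp estimates over time windows

### 4.1 Affine operators

For use in Section 5, we allow time-dependent linear maps $S_k=I+G_k$ in (2.1), with $\rho_k=c\,\mathbb E\|G_kx^k\|^2$.

**Proposition 4.1.** Suppose that for each $i$ and $v$ there is a positive measure $\nu$ on $[0,1]$, of mass $\|v\|^2$, such that
$$c\|G_kS_{k-1}\cdots S_iv\|^2\le\int b(1-b)^{k-i}\,d\nu(b)\qquad(k\ge i). \tag{4.1}$$
Then (W$_\vartheta$) holds for every $\vartheta\in(\theta,1)$. Condition (4.1) holds for every fixed linear nonexpansive $T$.

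*Proof.* If $|z|=1$ and $s=1-\eta+\eta z$, then $c|s-1|^2=1-|s|^2$. The last assertion therefore follows from Lemma 2.1(b) and the spectral theorem.

Let $M_m=(m+m_0)^{\vartheta-1}$ with $m_0\ge1$. If $1-b=e^{-\lambda}$, then $b(1-b)^u=\int_u^{u+1}\lambda e^{-\lambda t}dt$. Hence
$$\sum_{u=0}^mb(1-b)^uM_{m-u}\le\int_0^{m+m_0}\lambda e^{-\lambda t}(m+m_0-t)^{\vartheta-1}dt\le\Lambda(\vartheta)M_m .$$
The bound extends to $b=1$ by continuity.

The contributions of $x^0,\xi^1,\xi^2,\dots$ to $G_kx^k$ are orthogonal in $L^2$. So $Y=\sum_{k\le K}M_{K-k}\rho_k$ satisfies
$$Y\le\Lambda(\vartheta)\Big(M_K+\kappa\sum_{i=1}^KM_{K-i}\rho_{i-1}\Big)\le\Lambda(\vartheta)M_K+\kappa\Lambda(\vartheta)(1+1/m_0)\,Y .$$
Since $\kappa\Lambda(\vartheta)<1$, a large fixed $m_0$ gives $Y\le CK^{\vartheta-1}$. This implies (W$_\vartheta$). ∎

### 4.2 Nonlinear operators

For nonlinear $T$ we replace the spectral argument by a nonnegative combination of the inequalities supplied by (2.2). Its weights have the following profile, which requires $\vartheta>1/2$.

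**Lemma 4.1.** Let $1/2<\vartheta<1$ and
$$f(y)=\int_0^\infty v^{2\vartheta-2}(v+y)\phi(v+y)\,dv\qquad(y\ge0).$$
Then $f$ is positive and $C^1$, and $f,f'$ are integrable. With $A=\int_0^\infty f=\int_0^\infty v^{2\vartheta-2}\phi(v)\,dv$, we have
$$\int_0^\infty f(y)\cos(\omega y)\,dy\ge-(\Lambda(\vartheta)-1)A\qquad(\omega\in\mathbb R).$$

*Proof.* Only the last claim needs an argument. Let $F(t,y)=t^{\vartheta-3/2}f(y/\sqrt t)$. The function $t\mapsto at^{-3/2}\phi(a/\sqrt t)$ has Laplace transform $e^{-a\sqrt{2s}}$. So the transform of $F(\cdot,y)$ is a function of $s$ times $e^{-y\sqrt{2s}}$.

Put $b=\omega^2/2$. The transform of $\int_0^\infty(1-\cos\omega y)F(t,y)\,dy$ is then $b/(s+b)$ times that of $\int_0^\infty F(t,y)\,dy=At^{\vartheta-1}$. Thus the former function is the convolution of $At^{\vartheta-1}$ with $be^{-bt}$. At $t=1$ it equals $A\Phi_\vartheta(b)\le A\Lambda(\vartheta)$. ∎

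**Proposition 4.2.** Estimate (W$_\vartheta$) holds for all nonexpansive $T$ if $\max\{\theta,1/2\}<\vartheta<1$.

*Proof.* Write $\Lambda=\Lambda(\vartheta)$, so that $\kappa\Lambda<1$.

*Step 1: pairs of iterates.* Let $D_{jk}\ge0$ be the expectation of (2.2) at $(x^j,x^k)$. Put
$$d_{jk}=\mathbb E\|x^j-x^k\|^2,\qquad \Gamma_{j,h}=\mathbb E\langle\xi^{j+1},x^{j+1+h}\rangle .$$
Let $P_h(x)$ be the mean of the $h$-th iterate started at $x$. This map is nonexpansive by Lemma 2.2. Since
$$\Gamma_{j,h}=\mathbb E\langle\xi^{j+1},P_h(Sx^j+\xi^{j+1})-P_h(Sx^j)\rangle,$$
we have $|\Gamma_{j,h}|\le\kappa\rho_j$.

For $h=k-j\ge1$, (2.1) gives
$$\mathbb E\|Sx^j-Sx^k\|^2=d_{j+1,k+1}-\kappa(\rho_j+\rho_k)+2\Gamma_{j,h},$$
$$2\,\mathbb E\langle Gx^j,Gx^k\rangle=d_{j+1,k}+d_{j,k+1}-d_{jk}-d_{j+1,k+1}-2(\Gamma_{j,h}-\Gamma_{j,h-1}).$$
With $E_{j,h}=2\Gamma_{j,h}+2c(\Gamma_{j,h}-\Gamma_{j,h-1})$, it follows that
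$$D_{jk}+(1-\kappa)(\rho_j+\rho_k)+E_{j,h}=(1-c)d_{jk}+c\,d_{j+1,k}+c\,d_{j,k+1}-(1+c)d_{j+1,k+1}. \tag{4.2}$$

*Step 2: the weights.* For $0\le j\le k\le K$, let $X_{jk}$ be the difference $\mathrm{Bin}(K-j,\eta)-\mathrm{Bin}(K-k,\eta)$ of independent binomial variables. With $w_v=v^{2\vartheta-2}$, set
$$\pi_{jk}=\sum_{v\ge1}w_v\big[\mathbb P(X_{jk}=1-v)-\mathbb P(X_{jk}=-v)\big].$$
The variable $X_{jk}$ is a symmetric unimodal variable plus an independent nonnegative one. Hence every bracket is nonnegative.

The generating functions $u=1-\eta+\eta z$ and $u'=1-\eta+\eta/z$ satisfy $(1+c)uu'=1-c+c(u+u')$. Therefore
$$(1+c)\pi_{j-1,k-1}=(1-c)\pi_{jk}+c\,\pi_{j-1,k}+c\,\pi_{j,k-1}\qquad(1\le j<k\le K). \tag{4.3}$$
Also $\pi_{jK}=(1-\eta)^{K-j}$.

Put $m=K-j$ and
$$s_m=\sqrt{2cm},\qquad g_m(h)=(\eta s_m)^{2\vartheta-3}f(|h|/s_m),\qquad M_m=(\eta s_m)^{2\vartheta-3}s_mA\asymp m^{\vartheta-1}.$$
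For fixed $L$, as $m\to\infty$, we claim that
$$\pi_{j,j+h},\ \pi_{j-h,j}\ge(1-o(1))\,g_m(h)\quad(1\le h\le Ls_m),\qquad \sum_{k>j}\pi_{jk}=(1+o(1))M_m. \tag{4.4}$$
The bounds are uniform in $h$, whenever the indices are defined.

For the first claim, sum by parts:
$$\pi_{jk}=\sum_{v\ge1}(w_v-w_{v+1})\big[\mathbb P(X_{jk}=0)-\mathbb P(X_{jk}=-v)\big].$$
All terms are nonnegative. If $h/s_m\to y$, the variable has mean $\eta h$ and variance asymptotic to $(\eta s_m)^2$. By Lemma 2.1(c) and Fatou's lemma, the lower limit of $(\eta s_m)^{3-2\vartheta}\pi$ is at least
$$(2-2\vartheta)\int_0^\infty v^{2\vartheta-3}\big(\phi(y)-\phi(y+v)\big)dv=f(y).$$

For the second claim, the bracket defining $\pi_{jk}$ equals $\eta^{-1}[\mathbb P(X_{j,k-1}=-v)-\mathbb P(X_{jk}=-v)]$. So the sum telescopes to $\eta^{-1}\sum_vw_v\mathbb P(X_{jj}=-v)$. Apply Lemma 2.1(c), using Chebyshev's inequality for the tail. This proves (4.4).

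Multiply (4.2) by $\pi_{jk}$ and sum over $0\le j<k\le K$. By (4.3) and the value of $\pi_{jK}$, every $d_{jk}$ with $1\le j<k\le K+1$ receives a nonpositive coefficient. Since $d_{jj}=0$ and $d_{0k}\le4$, we obtain
$$\sum_{j<k}\pi_{jk}\big[D_{jk}+(1-\kappa)(\rho_j+\rho_k)+E_{j,k-j}\big]\le C(K+1)^{\vartheta-1}. \tag{4.5}$$

*Step 3: branching trajectories.* For $0\le i\le j$ let
$$z^i_j=\mathbb E[x^j\mid\mathcal F_i]-\mathbb E[x^j\mid\mathcal F_{i-1}],$$
omitting the second term when $i=0$. With inner products in $L^2$, define for $j,k\ge i$
$$Q^i_{jk}=\langle z^i_j,z^i_k\rangle-\langle z^i_{j+1},z^i_{k+1}\rangle-c\langle z^i_{j+1}-z^i_j,\ z^i_{k+1}-z^i_k\rangle .$$

Let $1\le s\le j\le k$. Let $\tilde x$ be a trajectory that shares the first $s-1$ samples with $x$ and uses independent samples afterwards. The expression $\langle x,y\rangle-\langle Sx,Sy\rangle-c\langle Gx,Gy\rangle$ has mean $\sum_{i\le j}Q^i_{jk}$ at $(x^j,x^k)$. At $(x^j,\tilde x^k)$ it has mean $\sum_{i<s}Q^i_{jk}$. Since (2.2) is nonnegative at $(x^j,\tilde x^k)$,
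$$2\sum_{i=s}^jQ^i_{jk}\ge-D_{jk}. \tag{4.6}$$

Fix a small $\delta>0$. Then fix $L$ with $\int_0^\infty f(y)(1-y/L)_+dy\ge(1-\delta)A$, and then a large $m_0$. Assume $K>2m_0$ and put $i_0=K-m_0$. For $1\le i\le i_0$, $m=K-i+1$ and $j,k\ge i$, define
$$\tau^i_{jk}=\Big[(1-\delta)g_m(k-j)+2(\Lambda-1)M_m\mathbf 1_{j=k}\Big]\Big(1-\frac{\max(j,k)-i}{Ls_m}\Big)_+ .$$
For $i>i_0$, let $\tau^i$ be the restriction of $\tau^{i_0}$ to $j,k\ge i$. All these kernels are supported in $j,k\le K$. For large $m_0$ they have three properties.

(i) *The kernels $\tau^i_{jk}$ and $\tau^i_{jk}-\tau^i_{j+1,k+1}$ are positive semidefinite.* By Lemma 4.1, convolution with $g_m$ on $L^2(\mathbb R)$ is bounded below by $-2(\Lambda-1)M_m$. Test it on functions constant on unit intervals. The resulting matrix differs from $(g_m(k-j))$ in norm by $O(M_m/s_m)$, because $f'$ is integrable. So the square bracket is a positive semidefinite kernel.

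The cutoff is a convex nonincreasing function of $\max(j,k)$. Any nonnegative nonincreasing function of $\max(j,k)$ is a positive semidefinite kernel. The Schur product theorem now gives (i).

(ii) *The entry $\tau^i_{jk}$ is nondecreasing in $i\le\min(j,k)$.* When $i<i_0$ increases by one, $i+Ls_m$ increases by at least $1/2$. A positive value of $i+Ls_m-\max(j,k)$ is thus multiplied by at least $1+1/(2Ls_m)$. The remaining factors change by $1+O(1/m)$, since $f$ is positive and $C^1$.

(iii) *We have $\tau^j_{jk}\le\pi_{jk}$ for $1\le j<k$.* This follows from (4.4). For $j>i_0$, note that $K-j=(1+o(1))m_0$ on the support.

Abel summation in $i$, together with (ii), (iii), (4.6) and $D_{jj}=0$, gives
$$\sum_{i\ge1}\Theta_i\ge-\sum_{j<k}\pi_{jk}D_{jk},\qquad\text{where }\Theta_i=\sum_{j,k\ge i}\tau^i_{jk}Q^i_{jk}. \tag{4.7}$$
On the other hand, shift the indices in the second term of $Q^i_{jk}$ and discard the nonpositive terms supplied by (i). Only the first row and column remain:
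$$\Theta_i\le\tau^i_{ii}\,\kappa\rho_{i-1}+2\sum_{h\ge1}\tau^i_{i,i+h}\Gamma_{i-1,h}. \tag{4.8}$$

*Step 4: conclusion.* Let $m=K-j>m_0$ and $\tau_h=\tau^{j+1}_{j+1,j+1+h}$. By (4.4) and the choice of $L$,
$$\sum_{h\ge1}|\pi_{j,j+h}-\tau_h|\le3\delta M_m .$$
The sequence $(\tau_h)_{h\ge1}$ has total variation $o(M_m)$. Using $|\Gamma_{j,h}|\le\rho_j$ and (4.8), we get
$$\sum_{h\ge1}\pi_{j,j+h}E_{j,h}\ge\Theta_{j+1}-\big(2\kappa(\Lambda-1)+C_1\delta\big)M_m\rho_j,$$
where $C_1$ depends only on $c$. For $m\le m_0$, the left side is at least $\Theta_{j+1}-C\rho_j$.

If $m>m_0$ and $j\ge K/2$, then (4.4) also gives
$$\sum_{k>j}\pi_{jk}+\sum_{l<j}\pi_{lj}\ge2(1-3\delta)M_m.$$
Insert these bounds and (4.7) into (4.5). For such $j$, the coefficient of $\rho_j$ is at least $\big(2(1-\kappa\Lambda)-(C_1+6)\delta\big)M_m$. It is positive for small $\delta$. The indices $j<K/2$ contribute $O(K^{\vartheta-1})$, because $\sum_j\rho_j\le C$. Therefore
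$$Y_K:=\sum_{m=0}^K(m+1)^{\vartheta-1}\rho_{K-m}\le C(K+1)^{\vartheta-1}+C\sum_{m\le\min(m_0,K)}\rho_{K-m}. \tag{4.9}$$
After enlarging $C$, this holds for all $K\ge0$.

To remove the last sum, multiply (4.9) at horizon $n$ by $\omega_n=e^{-|n-K|/H_0}$ and sum over $n\ge0$, where $H_0\ge m_0$ is an integer. The left side is at least $e^{-1}H_0^\vartheta\sum_j\omega_j\rho_j$. The last term contributes at most $Ce(m_0+1)\sum_j\omega_j\rho_j$, so it is absorbed for a large fixed $H_0$. Thus
$$Y_K\le C\sum_n\omega_n(n+1)^{\vartheta-1}\le CK^{\vartheta-1},$$
which implies (W$_\vartheta$). ∎

## 5. Lower bounds

### 5.1 Problem setting

Fix a sampling of fixed size on $J$ blocks with $p<1$, and fix $\vartheta\in(0,\theta)$. Complex spaces are regarded as real Euclidean spaces, and $K$ is large throughout.

Choose $b$ with $\kappa\Phi_\vartheta(b)>1$, and put
$$\alpha_g=(1-\delta)^3\kappa\,b\,(\gamma^{g-1}-\gamma^g)\,e^{-b(1/\gamma-\gamma^g)}\qquad(g\ge1).$$
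As $\gamma\uparrow1$ and $\delta\downarrow0$, the sum $\sum_g\alpha_g\gamma^{g(\vartheta-1)}$ tends to $\kappa\Phi_\vartheta(b)$. We can therefore fix $\gamma,\delta\in(0,1)$ and $g_0$ such that
$$\sum_{g\le g_0}\alpha_g\gamma^{g(\vartheta-1)}\ge1. \tag{5.1}$$

Let $m_l=K\gamma^l$ and $b_l=b/m_l$ for $0\le l\le n$. The number $n=O(\log K)$ will be chosen so that $m_n\to\infty$. For $l\ge1$, *epoch $l$* is the interval $[K-m_{l-1},K-m_l)$. Its *core* $I_l$ consists of the integers that remain after a fraction $\delta/3$ is removed at each end. Thus $|I_l|\ge(1-\delta)(m_{l-1}-m_l)$.

Let $e=(1,\dots,1)/\sqrt J$. Decompose $\mathcal H=(\mathbb C^J)^{\otimes n}$ into the orthogonal *levels*
$$\mathcal H_0=\mathbb C\,e^{\otimes n},\qquad \mathcal H_l=(\mathbb C^J)^{\otimes(l-1)}\otimes e^\perp\otimes e^{\otimes(n-l)}\quad(1\le l\le n).$$
The state space is $\mathcal H\otimes\mathcal C$. The *clock* $\mathcal C$ carries a unit vector $\psi$ and orthogonal projections $P_1,\dots,P_n$ that sum to the identity. We start at $x^0=e^{\otimes n}\otimes\psi$.

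Block $j$ is the range of $\sum_l\Pi_j^{(l)}\otimes P_l$, where $\Pi_j^{(l)}$ keeps coordinate $j$ of the $l$-th tensor factor. Accordingly $N_k=\sum_lN_k^{(l)}\otimes P_l$. Since $|\zeta^k|=pJ$,
$$v\in\mathcal H_i,\ i<l\quad\Longrightarrow\quad N^{(l)}_kv\in\mathcal H_l,\qquad \|N_k^{(l)}v\|^2=\kappa c\|v\|^2. \tag{5.2}$$

Consider (2.1) with linear maps $S_k=I+G_k$. For $\mathcal T\subset\{0,\dots,K-1\}$ put $x_{\mathcal T}=B_{K-1}\cdots B_0x^0$, where $B_k=N_{k+1}G_k$ for $k\in\mathcal T$ and $B_k=S_k$ otherwise. The $N_k$ are independent and centered, so
$$\rho_K=\sum_{\mathcal T}c\,\mathbb E\|G_Kx_{\mathcal T}\|^2. \tag{5.3}$$
Call $\mathcal T=\{k_1<\dots<k_s\}$ *admissible* if $k_i\in I_{l_i}$, where $0=l_0<l_1<\dots<l_s=n$ and $l_i-l_{i-1}\le g_0$. Put $k_0=-1$, $k_{s+1}=K$ and $t_i=k_{i+1}-k_i-1$. Note that $b_{l_i}t_i\le b/\gamma$.

**Lemma 5.1.** Suppose that every admissible $\mathcal T$ satisfies
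$$c\,\mathbb E\|G_Kx_{\mathcal T}\|^2\ge\tfrac12\,\kappa^s\prod_{i=0}^s(1-\delta)^2b_{l_i}e^{-b_{l_i}t_i}. \tag{5.4}$$
Then $\rho_K\ge C^{-1}m_n^{-\vartheta}K^{\vartheta-1}$.

*Proof.* If $l_i-l_{i-1}=g$, then
$$b_{l_{i-1}}t_{i-1}\le b(1/\gamma-\gamma^g),\qquad |I_{l_i}|\,b_{l_{i-1}}\ge(1-\delta)b(\gamma^{g-1}-\gamma^g).$$
Summing (5.4) in (5.3) therefore gives $\rho_K\ge C^{-1}u_n/m_n$, where $u_0=1$ and $u_l=\sum_{g\le\min(g_0,l)}\alpha_gu_{l-g}$. By (5.1) and induction, $u_l\gamma^{l(\vartheta-1)}$ is at least its positive minimum over $l<g_0$. Hence $u_n\ge C^{-1}(m_n/K)^{1-\vartheta}$. ∎

### 5.2 A linear clock

**Proposition 5.1.** For every sampling of fixed size with $p<1$, there are linear isometries $T$ and unit vectors $x^0$, depending on $K$, for which $r_K\ge K^{-1+\theta/2-o(1)}$.

*Proof.* Choose $n$ with $m_n\asymp\sqrt K\log^5K$. Let $\mathcal C=\ell^2(\mathbb Z/K\mathbb Z)$, and let $W$ be the cyclic forward shift. For $l<n$, let $P_l$ keep the sites $y\in\{0,\dots,K-1\}$ for which $y/\eta$ lies in epoch $l$. The projection $P_n$ keeps the remaining sites.

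Put $B=\lceil\sqrt K/\log^4K\rceil$ and $d=\lceil\log^3K\rceil$. Let $\psi$ be the unit vector with
$$\psi(y)\ \propto\ \Big(\sum_{j=0}^{B-1}e^{2\pi \mathrm ijy/K}\Big)^d .$$
Then $|\psi(y)|\le2^{-d}$ at cyclic distance at least $\sqrt K\log^4K$ from $0$. Moreover, $\psi$ lies in the span of eigenvectors of $W$ whose eigenvalues have arguments $O(dB/K)=o(K^{-1/2})$.

On $\mathcal H_l\otimes\mathcal C$ define
$$T=e^{\mathrm i\omega_l}I\otimes W,\qquad \eta(1-\eta)\omega_l^2=b_l .$$
This operator is unitary. On the span just described, $c|G|^2=1-|S|^2=(1+o(1))b_l$, uniformly in $l$.

Fix an admissible $\mathcal T$. Let $\hat x_{\mathcal T}$ be obtained from $x_{\mathcal T}$ by replacing each $N_{k_i+1}$ with $N^{(l_i)}_{k_i+1}\otimes I$. In this product the clock is acted on only by polynomials in $W$. By (5.2), $\hat x_{\mathcal T}$ therefore satisfies (5.4) without the factor $1/2$. The right side of (5.4) is at least $e^{-C\log^2K}$. It remains to show that $x_{\mathcal T}-\hat x_{\mathcal T}$ is much smaller.

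Just before the $i$-th noise operator acts, the modified product has the form $v\otimes\varphi$, where $\|v\|\le C^n$ and $\varphi=\sum_j\lambda_jW^j\psi$. The numbers $|\lambda_j|$ are dominated by $2^n$ times the law of a sum of $k_i+1$ independent Bernoulli variables with total mean $\eta k_i+O(n)$. By Lemma 2.1(c), the terms with $|j-\eta k_i|>\sqrt K\log^4K$ have total weight at most $e^{-\log^3K}$.

For the other terms, $\|(I-P_{l_i})W^j\psi\|\le\sqrt K\,2^{-d}$. This is because $k_i$ is at distance at least $C^{-1}\sqrt K\log^5K$ from the ends of its epoch.

The original and modified noise operators agree on the range of $I\otimes P_{l_i}$. The subsequent factors have total norm at most $C^n$. Replacing the operators one at a time gives $\|x_{\mathcal T}-\hat x_{\mathcal T}\|\le e^{-C^{-1}\log^3K}$, and (5.4) follows.

Lemma 5.1 now gives $r_K\ge K^{-1+\vartheta/2-o(1)}$. Let $\vartheta\uparrow\theta$. ∎

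### 5.3 A nonlinear clock

We first build a deterministic orbit along which nonexpansiveness holds with room to spare. For a sequence $y=(y_k)$ put $\dot y_k=y_{k+1}-y_k$ and
$$\mathcal D_{jk}(y)=\|y_j-y_k\|^2-\|y_{j+1}-y_{k+1}\|^2-c\|\dot y_j-\dot y_k\|^2 .$$

**Lemma 5.2.** There are points $y_0,\dots,y_{K+1}$ in a Euclidean space such that $\|y_0\|\le C\log^3K$, $\|y_{k+1}\|^2+c\|\dot y_k\|^2\le\|y_k\|^2$ for $k\le K$, and
$$\mathcal D_{jk}(y)\ge\Big(\sum_{m=K-k+1}^{K-j}\min\{m^{-3/2},(Km)^{-1/2}\}\Big)^2\qquad(0\le j<k\le K). \tag{5.5}$$

*Proof.* Put $w=\lceil\sqrt K\log K\rceil$ and
$$H_{jk}=\sum_{m=K-k+1}^{K-j}\min\{m^{-3/2},w^{-1}m^{-1/2}\}.$$
We combine two sequences, using the fact that $\mathcal D_{jk}$ is additive over orthogonal sums.

Let $\varphi(i)=(\eta K+2w-i)^{-1/2}$ for integers $0\le i\le\eta K+w$, and let $\varphi(i)=0$ beyond. Let $y'_k=((1-\eta)I+\eta V)^k\varphi$, where $V$ is the backward shift. Then $\|y'_0\|^2\le C\log K$. By (2.2),
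$$\mathcal D_{jk}(y')=\eta(u_k-u_j)^2,\qquad u_k=\mathbb E\,\varphi(\mathrm{Bin}(k,\eta)).$$
The binomial variable is within $w/2$ of $\eta k$, except with probability at most $2e^{-(\log K)^2/2}$. Hence
$$u_{k+1}-u_k\ge C^{-1}(K-k+w)^{-3/2}\qquad(k<K). \tag{5.6}$$

The second sequence is scalar. Let $y''_0=-5$ and $\dot y''_k=v_k$, where, with $m=K-k$,
$$v_k=\frac1w\Big(1+\frac{\log(m+1)}{\log(w+1)}\Big)\quad(m\le w),\qquad v_k=\frac2w\Big(2-\frac mw\Big)_+\quad(m\ge w).$$
Then $y''_k\le-1$ for $k\le K$, and
$$\mathcal D_{jk}(y'')=2(y''_k-y''_j)(v_j-v_k)-(1+c)(v_j-v_k)^2 .$$
Both sequences satisfy $\|y_{k+1}\|^2+c\|\dot y_k\|^2\le\|y_k\|^2$. We distinguish two cases.

*Case $K-j\le w$.* Here $y''_k-y''_j\ge(k-j)/w$, and
$$\frac1{2w\log K}\sum_{m=K-k+1}^{K-j}\frac1m\le v_j-v_k\le\frac{k-j}{w\log w}.$$
Thus $\mathcal D_{jk}(y'')\ge(k-j)(v_j-v_k)/w\ge H_{jk}^2/(2\log K)$, by Cauchy–Schwarz.

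*Case $K-j>w$.* Estimate (5.6) gives $u_k-u_j\ge C^{-1}H_{jk}$. The comparison is termwise for $m>w$. For the other terms, use $\sum_{m=a+1}^wm^{-1/2}\le2(w-a)/\sqrt w$.

If $K-k\ge2w$, then $\mathcal D_{jk}(y'')=0$. Otherwise put $\lambda=\min\{1,(k-j)/w\}$. Then
$$|y''_k-y''_j|\le4\lambda,\qquad |v_j-v_k|\le C\lambda/w,\qquad u_k-u_j\ge C^{-1}\lambda/\sqrt w .$$
In both situations $\mathcal D_{jk}(y'')\ge-C\,\mathcal D_{jk}(y')$.

For a large constant $C_2$, it follows that $\mathcal D_{jk}(C_2y'\oplus y'')\ge H_{jk}^2/(2\log K)$ for all $j<k$. The sum in (5.5) is at most $2H_{jk}\log K$. So $y=(\log K)^2(C_2y'\oplus y'')$ has the required properties. ∎

**Proposition 5.2.** For rational $p\in(0,1)$, $\mathcal R_K\ge K^{-1/(1+\theta)-o(1)}$.

*Proof.* Since $p$ is rational, a sampling of fixed size exists. Fix $\vartheta'\in(\theta,1)$, and choose $n$ with $m_n\asymp K^{\vartheta'/(1+\vartheta')}$.

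*Step 1: a time-dependent linear system.* Let $\mathcal C=\mathbb C^n$ with standard basis $\varepsilon_1,\dots,\varepsilon_n$. Let $P_l$ project onto $\varepsilon_l$, and let $\psi=\varepsilon_1$.

The number of integers between the cores $I_l$ and $I_{l+1}$ is of order $m_l$. For such an integer $k$, let $W_k$ rotate $\varepsilon_l$ towards $\varepsilon_{l+1}$. Choose the angles proportional to the distance from $k$ to the nearer core, with sum $\pi/2$. The angles are then $O(m_l^{-1})$, and their increments are $O(m_l^{-2})$.

Put $\lambda_i=\sqrt{1-b_i}\,e^{\mathrm i\omega_i}$, where $c\,\omega_i^2=(1-\delta)b_i$. On level $i$ define
$$S_k=\begin{cases}\lambda_i\,I\otimes W_k,&\text{if }k\text{ lies between }I_l\text{ and }I_{l+1}\text{ and }l-g_0\le i\le l,\\ \lambda_i\,I,&\text{otherwise.}\end{cases}$$
On this level $S_k$ is normal, $|S_k|^2=1-b_i$, and $c|G_k|^2=(1-\delta+o(1))b_i$. Write $\|\cdot\|_i$ for the operator norm on level $i$. By (2.2), $T_k=I+G_k/\eta$ satisfies
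$$\|T_k\|_i^2\le1-\delta b_i/2. \tag{5.7}$$

Along an admissible $\mathcal T$, the clock equals $\varepsilon_{l_i}$ at time $k_i$. So (5.2) gives (5.4), and Lemma 5.1 gives
$$\rho_K\ge C^{-1}m_n^{-\vartheta}K^{\vartheta-1}. \tag{5.8}$$

Let $x^k_i$ be the component of $x^k$ on level $i$. For $i\ge2$ it vanishes until the end of $I_{i-1}$. Indeed, until then all operators preserve $(\mathcal H_0\oplus\dots\oplus\mathcal H_{i-1})\otimes\operatorname{span}(\varepsilon_1,\dots,\varepsilon_{i-1})$. Afterwards $\mathbb E\|x_i^k\|^2$ grows by at most $\kappa\rho_k$ per step.

Condition (4.1) holds with $\nu=\sum_i\|v_i\|^2\delta_{b_i}$. Proposition 4.1 therefore gives
$$\mathbb E\|x^k_i\|^2\le\tfrac12\varrho_i^2\quad(k\le K),\qquad\text{where }\varrho_i^2=C(m_i/K)^{1-\vartheta'}. \tag{5.9}$$
For $i\le1$ this follows from $\mathbb E\|x^k\|^2\le1$.

*Step 2: independent copies.* Take the orthogonal sum $\mathcal X$ of $L$ copies of this system, with independent samples and with initial points scaled by $L^{-1/2}$. This is a sampling of fixed size on $LJ$ blocks, with the same $p$. Level $i$ now means the sum of level $i$ over all copies. Let
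$$\Omega=\{x\in\mathcal X:\ \|x_i\|\le\varrho_i\text{ for all }i\}.$$
By (5.9) and the law of large numbers, for large $L$ the following event has probability at least $1/2$:
$$x^k\in\Omega\ \text{ for all }k\le K,\qquad c\|G_Kx^K\|^2\ge\rho_K/2. \tag{5.10}$$

*Step 3: removing the time dependence.* We use (5.7) and the inequality $(ta+a')^2\le a^2+a'^2/(1-t^2)$. For $x,x'\in\Omega$ they give
$$\|T_jx-T_kx'\|^2\le\|x-x'\|^2+\epsilon_{jk}^2,\qquad \epsilon_{jk}^2=\sum_i\frac{2\varrho_i^2}{\delta b_i}\|T_j-T_k\|_i^2 .$$
The numbers $\epsilon_{jk}$ satisfy the triangle inequality.

Put $m=K-k$. If $m<m_n$, then $\epsilon_{k,k+1}=0$. Otherwise only boundedly many levels contribute, each with $m_i\asymp m$ and $\|T_{k+1}-T_k\|_i=O(m^{-2})$. By the choice of $m_n$,
$$\epsilon_{k,k+1}^2\le C(m/K)^{1-\vartheta'}m^{-3}\le C\min\{m^{-3},(Km)^{-1}\}.$$
Hence a constant multiple $y$ of the sequence in Lemma 5.2 satisfies $\mathcal D_{jk}(y)\ge\eta\,\epsilon_{jk}^2$. Let $\mathcal Y$ be its ambient space, and define
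$$\hat T(0,0)=(0,0),\qquad \hat T(y_k,x)=\big(y_k+\dot y_k/\eta,\ T_kx\big)\quad(0\le k\le K,\ x\in\Omega).$$
By (2.2), this prescription does not increase distances. In particular it is well defined. Extend it to $\mathcal Y\times\mathcal X$ by Lemma 2.1(a).

Add a copy of $\mathcal Y$ to each of the $LJ$ blocks. Identify $\mathcal Y$ isometrically with the diagonal of these copies. Let $T$ act as $\hat T$ on the product of this diagonal with $\mathcal X$, and as the identity on the orthogonal complement. Then $T$ is nonexpansive and $T0=0$.

Start (1.1) at $(y_0,x^0)$. Exactly a fraction $p$ of the blocks is active at each step. So, while the $\mathcal X$ component stays in $\Omega$, the diagonal component moves from $y_k$ to $y_k+p\beta\,\dot y_k/\eta=y_{k+1}$. On the event (5.10), the iteration therefore reproduces the time-dependent system up to time $K$.

Rescale the initial point, whose squared norm is $O(\log^6K)$. By (5.8) and (5.10),
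$$\mathcal R_K\ge K^{\vartheta-1-\vartheta\vartheta'/(1+\vartheta')-o(1)} .$$
As $\vartheta,\vartheta'\to\theta$, the exponent tends to $-1/(1+\theta)$. ∎

This completes the proofs of Theorems 3.2 and 3.3.

## 6. Application to stochastic and distributed splitting

### 6.1 Minibatch and asynchronous primal-dual algorithms

Consider the minibatch and distributed algorithms of [2], which are the constant-stepsize methods on which [1] builds. Assume that a primal-dual solution exists. Assume also that the stepsizes satisfy $\tau^{-1}-\mu^{-1}>L/2$, where $L$ is the Lipschitz constant of the gradient of the smooth term in the variable $\lambda=Dx$.

By [2, 17], the full update has the form $(1-\beta)I+\beta T$, where
$$\beta=\Big(2-\tfrac L2(\tau^{-1}-\mu^{-1})^{-1}\Big)^{-1}\in[\tfrac12,1)$$
and $T$ is nonexpansive for the squared norm $\tau^{-1}\|\lambda\|^2+2\langle\lambda,y\rangle+\mu\|y\|^2$. This squared norm is a sum over batches, or over agents. The randomized algorithms are therefore instances of (1.1).

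Theorem 3.1 gives them the last-iterate rate $O(K^{-1/2})$ for arbitrary positive activation probabilities. For equal probabilities $p<1$, Lemma 3.2 improves this to $O(K^{-1/(1+\kappa)})$. If in addition each update is damped by the factor $(K-k)/(2\beta K)$, Theorem 3.4 gives $O(1/(pK))$. This last variant requires a shared iteration counter. Our lower bounds concern the whole operator class, and we do not claim them for these two particular algorithms.

### 6.2 Douglas–Rachford splitting

The operator $T$ of Proposition 5.1 is unitary. Let $F$ be complex conjugation in an orthonormal eigenbasis of $T$. Then $F$ and $TF$ are real-linear isometric involutions, that is, reflections in two real subspaces. Since $T=(TF)F$, iteration (1.1) is the randomized coordinate relaxed Douglas–Rachford method for finding a point in their intersection.

Hence, for every sampling of fixed size with $p<1$, the exact worst-case exponent of this method on pairs of subspaces is $1-\theta/2$. For the standard choice $\beta=1/2$ and small $p$, equation (1.2) gives numerically $\theta\approx0.25$, so the exponent is about $0.88$. For every constant relaxation, the dynamic relaxation of Theorem 3.4 is thus polynomially faster in the worst case.
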